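# Packing dimension and optimal best-iterate rates of the Chang–Wang algorithm for the general split variational inclusion problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how fast the algorithm of Chang and Wang for countably many split inclusions can be made by tuning its weights and step sizes. We work in a separable infinite-dimensional Hilbert space and keep the resolvent parameters fixed. The contraction is a constant, called the anchor, which is also the starting point. Accuracy is the largest resolvent residual at the best iterate.

Given a ball in a closed subspace of infinite codimension, we construct one problem for which, whatever the weights and step sizes, the anchors in that ball with rate $O(n^{-\tau})$ form a set of packing dimension at most $1/\tau$. Conversely, for every consistent problem and $0<\tau<1/2$, one choice of parameters gives this rate on any prescribed set of packing dimension less than $1/\tau$. No error bound is assumed. We also find the minimax rate on a bounded set of anchors up to a logarithmic factor, and up to a constant factor for finite-dimensional balls. Applications to split feasibility and split optimization problems are given.

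**Keywords:** general split variational inclusion problem; split feasibility problem; rate of convergence; lower bound; packing dimension; resolvent mapping

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and $A:H_1\to H_2$ a bounded linear operator. Let $B_i$ and $K_i$, $i\ge1$, be maximal monotone mappings on $H_1$ and $H_2$, respectively. The *general split variational inclusion problem* of Chang and Wang [1] asks for
$$x^*\in H_1\quad\text{with}\quad 0\in B_ix^*\ \text{ and }\ 0\in K_i(Ax^*)\quad\text{for all } i\ge1. \tag{1.1}$$
The case of one pair of mappings is due to Moudafi [2]. For a pair of normal cones it is the split feasibility problem of Censor and Elfving [3], for which Byrne [4] designed the CQ algorithm. Throughout, $H_1$ is separable and infinite-dimensional, the solution set $\Omega$ is nonempty, and we normalize $\|A\|=1$.

With $J^B_\beta=(I+\beta B)^{-1}$ and a contraction $f$, the algorithm of [1] is
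$$x_{n+1}=\alpha_nx_n+\xi_nf(x_n)+\sum_{i=1}^\infty\gamma_{n,i}J^{B_i}_{\beta_i}\big[x_n-\lambda_{n,i}A^*(I-J^{K_i}_{\beta_i})Ax_n\big],\qquad n\ge0. \tag{1.2}$$
We regard the numbers $\beta_i>0$ as part of the problem. A *schedule* is a choice of steps $\lambda_{n,i}\in(0,2)$ and nonnegative weights with $\alpha_n+\xi_n+\sum_i\gamma_{n,i}=1$. It is *admissible* if all weights are positive and

1. $\xi_n\to0$ and $\sum_n\xi_n=\infty$;
2. $\liminf_n\alpha_n\gamma_{n,i}>0$ for every $i$;
3. $0<\liminf_n\lambda_{n,i}\le\limsup_n\lambda_{n,i}<2$ for every $i$.

Theorem 3.2 of [1] states that every admissible schedule gives strong convergence to the point $x^*=P_\Omega f(x^*)$. It provides no rate.

Rates are known in neighboring settings. For one nonexpansive mapping, Halpern's iteration [5] has residual $O(1/n)$ [6, 7], and this is optimal [8]. Barros et al. [9] treat finitely many convex sets under Hölder error bounds. The closest works concern countable families. Reich and Zalas [10] analyze simultaneous projections onto infinitely many subspaces with given weights. Sulaver [11] obtains weight-dependent rates for a viscosity method with $W$-mappings under a weighted error bound, and sharp rates for coordinate projections with several weight profiles. Here the operators are arbitrary, no error bound is available, and the weights are optimized.

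In [1], one schedule gives convergence for every $f$. However, each step divides at most one unit of weight among infinitely many inclusions. We therefore ask for how many $f$ one schedule can give *fast* convergence.

Let $x_n(u)$ be the sequence (1.2) with $f\equiv u$ and $x_0=u$. We call $u$ the *anchor*, and put
$$\rho(x)=\sup_{i\ge1}\max\big\{\|x-J^{B_i}_{\beta_i}x\|,\ \|Ax-J^{K_i}_{\beta_i}Ax\|\big\},\qquad r_n(u)=\min_{0\le m\le n}\rho(x_m(u)).$$
Since $\rho(x)\le\operatorname{dist}(x,\Omega)$, lower bounds for $r_n$ are also lower bounds for $\|x_n-x^*\|$.

For a nonempty set $U\subset H_1$, let $\tau(U)$ be the supremum of the numbers $\tau\ge0$ such that every problem has an admissible schedule with $r_n(u)=O(n^{-\tau})$ for each $u\in U$. Our main result is that
$$\tau(U)=\frac1{\max\{2,\dim_PU\}} \tag{1.3}$$
whenever $U$ lies in a closed subspace of infinite codimension. Here $\dim_P$ denotes packing dimension.

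We also study rates that are uniform on $U$. If $\operatorname{diam}U\le1$, put
$$\mathcal E_n(U)=\sup_{\text{problems}}\ \inf_{\text{admissible schedules}}\ \sup_{u\in U}r_n(u),$$
where the supremum is over problems having a solution within distance $3$ of all points of $U$. Covering numbers determine $\mathcal E_n(U)$ up to a factor $O(\log n)$. For the following sets of diameter one we obtain its exact order.

| $U\subset H_1$ | Order of $\mathcal E_n(U)$ |
|---|---|
| segment | $n^{-1/2}$ |
| disc | $n^{-1/2}\sqrt{\log n}$ |
| a Cantor set of dimension $2$ (Theorem 3.7) | $n^{-1/2}\log n$ |
| ball of dimension $d\ge3$ | $n^{-1/d}$ |
| ellipsoid with semiaxes $1/(2j)$, $j\ge1$ | $1/\log n$ |

The lower bounds hold for all schedules, admissible or not. A schedule may depend on the problem and on $U$, but not on the particular anchor. The upper bounds are existence results for best iterates or, in Theorem 3.2(ii), for a set of iterates of density one. We do not claim them for every iterate.

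Several ideas are borrowed. Our weights are chosen in the spirit of the greedy reduced basis method [12]. Lemma 2.4(i) is a form of the classical chaining argument [13, Chapter 11]. Placing different scales in orthogonal subspaces follows Assouad [14]. The orders for balls, including the logarithm in the plane, have analogues in optimal matching [15].

## 2 Preliminaries

A mapping $F$ is *firmly nonexpansive* if $\|Fx-Fy\|^2\le\langle Fx-Fy,x-y\rangle$ on its domain. Logarithms are natural, and $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants for large $n$.

For a nonempty bounded set $U$, let $\varepsilon_k(U)$ be the infimum of the radii $r$ for which $k$ closed balls of radius $r$, centered in $U$, cover $U$. Put
$$\Sigma_k(U)=\sum_{l\ge0:\ 2^l\le k}2^{l/2}\varepsilon_{2^l}(U).$$
The *upper box dimension* is $\overline{\dim}_BU=\inf\{s>0:\varepsilon_k(U)=O(k^{-1/s})\}$. The *packing dimension* of any set is the infimum of $\sup_j\overline{\dim}_BU_j$ over its countable covers by bounded sets $U_j$ (see [16]). Both are invariant under bi-Lipschitz mappings. The packing dimension of a countable union is the supremum of the packing dimensions of its parts.

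A similarity $x\mapsto cx+x'$ with $c>0$, together with $y\mapsto cy+Ax'$ on $H_2$, carries a problem and its iterates to another problem and its iterates. It multiplies residuals by $c$. We use this without further comment.

**Lemma 2.1** [17, 18] *Let $H$ be a real Hilbert space.*

*(i) If $B$ is maximal monotone, then $J^B_\beta$ and $I-J^B_\beta$ are firmly nonexpansive, and the fixed points of $J^B_\beta$ are the zeros of $B$.*

*(ii) If $Z\subset H$ is nonempty and $F:Z\to H$ is firmly nonexpansive, there is a maximal monotone $B$ with $J_1^B=I-F$ on $Z$.*

Part (ii) follows by applying the Kirszbraun–Valentine extension theorem to $I-2F$ and then Minty's theorem.

**Lemma 2.2** (Schoenberg [19]) *Let $Y$ be a separable Hilbert space and $c>0$. There is a mapping $g:Y\to\ell^2$ with $\langle g(y),g(y')\rangle=\exp(-c^2\|y-y'\|^2/2)$. In particular, $\|g(y)\|=1$ and $g$ is $c$-Lipschitz.*

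**Lemma 2.3** *Define*
$$q_i=(I-J^{K_i}_{\beta_i})A,\qquad y_i=I-A^*q_i,\qquad T_i=J^{B_i}_{\beta_i}y_i,\qquad E_i=(q_i,\ y_i-T_i).$$
*Then $E_i:H_1\to H_2\oplus H_1$ vanishes on $\Omega$, $\rho(x)\le\sqrt2\sup_i\|E_ix\|$, and*
$$\|T_ix-T_ix'\|^2+\|E_ix-E_ix'\|^2\le\|x-x'\|^2. \tag{2.1}$$

*Proof* Write $\Delta$ for the difference of the values at $x$ and $x'$. Lemma 2.1(i) and $\|A\|=1$ give
$$\|\Delta y_i\|^2\le\|\Delta x\|^2-2\langle\Delta q_i,A\Delta x\rangle+\|\Delta q_i\|^2\le\|\Delta x\|^2-\|\Delta q_i\|^2.$$
They also give $\|\Delta T_i\|^2+\|\Delta(y_i-T_i)\|^2\le\|\Delta y_i\|^2$, and (2.1) follows. Clearly $E_i=0$ on $\Omega$. Finally, $I-J^{B_i}_{\beta_i}$ is nonexpansive, so
$$\|x-J^{B_i}_{\beta_i}x\|\le\|q_ix\|+\|y_ix-T_ix\|\le\sqrt2\|E_ix\|.\qquad\square$$

**Lemma 2.4** *Let $U$ be nonempty and bounded. Let $\Phi=(\phi_1,\dots,\phi_k):U\to\mathbb R^k$ be $1$-Lipschitz for the Euclidean norm, with $\|\Phi\|\le R$ on $U$.*

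*(i) We have $\min_j\sup_U|\phi_j|\le k^{-1/2}\big(R+\sqrt2\,\Sigma_k(U)\big)$.*

*(ii) If $U$ is a disc of diameter one and $k\ge2$, then $\min_j\sup_U|\phi_j|\le k^{-1/2}(R+C\sqrt{\log k})$, where $C$ is an absolute constant.*

*Proof* In both cases it suffices to bound the Euclidean norm of $(\sup_U|\phi_j|)_{j\le k}$.

(i) Let $L=\lfloor\log_2k\rfloor$. For $0\le l\le L$, take $\delta_l>\varepsilon_{2^l}(U)$, a set $S_l\subset U$ with at most $2^l$ points, and a mapping $\pi_l:U\to S_l$ that moves points by at most $\delta_l$. Write $S_0=\{v_0\}$. Applying $\pi_L,\dots,\pi_0$ in succession gives
$$\sup_U|\phi_j|\le|\phi_j(v_0)|+\sum_{l=1}^L\max_{v\in S_l}|\phi_j(v)-\phi_j(\pi_{l-1}v)|+\delta_L.$$
The squares of the $l$th maxima have sum over $j$ at most
$$\sum_{v\in S_l}\|\Phi(v)-\Phi(\pi_{l-1}v)\|^2\le2^l\delta_{l-1}^2.$$
By Minkowski's inequality and $k\le2^{L+1}$, the required norm is at most $R+\sqrt2\sum_{l=0}^L2^{l/2}\delta_l$. Now let $\delta_l\downarrow\varepsilon_{2^l}(U)$.

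(ii) Let $\bar\phi_j$ be the mean of $\phi_j$ on $U$. The potential estimate for convex domains [20, Lemma 7.16] gives, for almost every $v$,
$$|\phi_j(v)-\bar\phi_j|\le C_1\int_U\frac{|\nabla\phi_j(v')|}{|v-v'|}\,dv'.$$
Use $|\nabla\phi_j|\le1$ where $|v-v'|\le k^{-1/2}$, and the Cauchy–Schwarz inequality elsewhere. By continuity,
$$\sup_U|\phi_j|\le|\bar\phi_j|+C_2\big(k^{-1/2}+\sqrt{\log k}\,\|\nabla\phi_j\|_{L^2(U)}\big).$$
The conclusion follows because $\sum_j\bar\phi_j^2\le R^2$ and $\sum_j|\nabla\phi_j|^2\le2$ almost everywhere. $\square$

## 3 Main results

We begin with the schedules. At each step, a fixed share of the weight goes to an inclusion that is nearly the most violated over a whole set of anchors.

**Lemma 3.1** *Let a problem and nonempty bounded sets $U_1,U_2,\ldots\subset H_1$ be given. There are an admissible schedule with $\xi_n=1/(n+2)$ and mappings $V_{m,j}:H_1\to H_2\oplus H_1$, vanishing on $\Omega$, such that*
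$$\sup_{u\in U_j}\rho(x_m(u))\le2^{j+2}\sup_{u\in U_j}\|V_{m,j}(u)\|, \tag{3.1}$$
$$\sum_{m=n}^{2n-1}\|V_{m,j}(u)-V_{m,j}(v)\|^2\le\|u-v\|^2\qquad(n\ge1,\ u,v\in H_1). \tag{3.2}$$
*If all the resolvents are affine, so are the $V_{m,j}$.*

*Proof* Take $\lambda_{m,i}=1$ and $\alpha_m=(1-\xi_m)/4$. Suppose that the weights before time $m$ have been chosen, so that $x_m(\cdot)$ is defined. By Lemma 2.3, for each $j$ there is an index $i(m,j)$ with
$$\sup_{u\in U_j}\rho(x_m(u))\le2\sup_{u\in U_j}\|E_{i(m,j)}x_m(u)\|.$$
These suprema are finite, since $\|x_m(u)-z\|\le\|u-z\|$ for $z\in\Omega$. Set
$$\gamma_{m,i}=(1-\xi_m)\Big(2^{-i-2}+\sum_{j:\ i(m,j)=i}2^{-j-1}\Big),\qquad V_{m,j}(u)=2^{-(j+3)/2}E_{i(m,j)}x_m(u).$$
The schedule is admissible, $\gamma_{m,i(m,j)}\ge2^{-j-2}$, and (3.1) holds. The mappings $V_{m,j}$ vanish on $\Omega$ because $x_m(z)=z$ there. They are affine when the resolvents are.

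Put $d_m=\|x_m(u)-x_m(v)\|^2$. Convexity of the squared norm and (2.1) yield
$$d_{m+1}\le(1-\xi_m)d_m+\xi_md_0-2\|V_{m,j}(u)-V_{m,j}(v)\|^2. \tag{3.3}$$
Thus $d_m\le d_0$ for all $m$. Summing (3.3) over $n\le m<2n$, where $\sum\xi_m\le1$, proves (3.2). $\square$

**Theorem 3.2** *Let a problem (1.1) and a nonempty set $U\subset H_1$ be given.*

*(i) If $z\in\Omega$ and $\|u-z\|\le R$ on $U$, there is an admissible schedule such that, for all $n\ge1$,*
$$\min_{n\le m<2n}\ \sup_{u\in U}\rho(x_m(u))\le\frac{8\big(R+\sqrt2\,\Sigma_n(U)\big)}{\sqrt n}.$$

*(ii) Let $0<\tau<1/2$. Suppose that $U$ is covered by countably many bounded sets of upper box dimension less than $1/\tau$, as it is when $\dim_PU<1/\tau$. Then there is an admissible schedule such that, for each $u\in U$, we have $\rho(x_m(u))\le m^{-\tau}$ for all $m$ outside a set of density zero. In particular, $r_n(u)=O(n^{-\tau})$.*

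*Proof* (i) Apply Lemma 3.1 with $U_j=U$ for all $j$. By (3.2), the mapping $u\mapsto(\|V_{m,1}(u)\|)_{n\le m<2n}$ is $1$-Lipschitz. It vanishes at $z$, so its norm is at most $R$ on $U$. Now use Lemma 2.4(i) and (3.1).

(ii) Apply Lemma 3.1 to the covering sets $U_j$. Fix $j$ and choose $s$ with $\max\{2,\overline{\dim}_BU_j\}<s<1/\tau$. Then $\Sigma_k(U_j)=O(k^{1/2-1/s})$.

Suppose that $k\ge1$ of the indices $m\in[n,2n)$ satisfy $\sup_{U_j}\rho(x_m)>m^{-\tau}$. Apply Lemma 2.4(i) to the corresponding $k$ functions $\|V_{m,j}\|$. This gives $(2n)^{-\tau}\le C_jk^{-1/s}$ with $C_j$ independent of $n$, so $k=O(n^{s\tau})$. Since $s\tau<1$, summation over dyadic values of $n$ shows that the exceptional indices have density zero.

For large $n$ the interval $[n/2,n]$ therefore contains a nonexceptional index. This proves the last assertion. $\square$

If $\operatorname{diam}U\le1$, part (i) with $\lceil n/2\rceil$ in place of $n$ gives
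$$\mathcal E_n(U)\le\frac{34+16\,\Sigma_n(U)}{\sqrt n}. \tag{3.4}$$

**Remark 3.3** Theorem 3.2 extends to a family of $\kappa$-contractions $f_u$ with $\|f_u(x)-f_v(x)\|\le(1-\kappa)\|u-v\|$, again with $x_0=u$. Indeed, (3.3) follows by the same induction for $u,v\in U$. Comparison with the constant sequence $z$ gives the required norm bound with
$$R=\sup_{u\in U}\max\Big\{\|u-z\|,\ \frac{\|f_u(z)-z\|}{1-\kappa}\Big\}.$$

We turn to the lower bounds. We shall build a monotone mapping which, as it moves a point toward the solution, writes a nonlinear function of the anchor into new coordinates. The other inclusions must erase these coordinates. Erasing them does not affect the original coordinates, and this lets us follow the iteration under an arbitrary schedule.

Let $H_0\subset H_1$ be a closed subspace of infinite codimension and let $e\perp H_0$ be a unit vector. Put $Y=H_0\oplus\mathbb Re$ and $W=Y^\perp$. The set
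$$D_0=\{(v+2e)/\sqrt5:\ v\in H_0,\ \|v\|\le1\} \tag{3.5}$$
is similar to the unit ball of $H_0$, and $7/8\le\|u\|\le1$ on $D_0$. The mapping $\theta(u)=u/\|u\|$ is bi-Lipschitz on $D_0$. Indeed, its inverse is $\theta\mapsto2\theta/(\sqrt5\langle\theta,e\rangle)$, and $\langle\theta,e\rangle\ge2/\sqrt5$.

**Lemma 3.4** *Let $\eta=1/28$, $q\ge1$ and $\emptyset\ne\Theta\subset\theta(D_0)$. Let $\psi:\Theta\to W$ be $\eta$-Lipschitz with $\|\psi\|\le\eta/q$, and let $v_1,v_2,\ldots\in W$ be unit vectors. There is a maximal monotone $B$ with $0\in B0$ for which the following holds.*

*Consider the problem in which $A=I$, $\beta_i=1$, $B_i=B$, and $K_i$ is the normal cone of $v_i^\perp$. Take any schedule and any $u\in D_0$ with $\theta=\theta(u)\in\Theta$. Let $n\ge1$ and $0\le m\le n$, and put*
$$\mu=\frac q{4(q+\log n)}.$$
*Let $P$ be the orthogonal projection onto a closed subspace of $W$ such that $Pv_i\in\{0,v_i\}$ for all $i$. Then either*
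$$\rho(x_m(u))\ge\frac{\exp(-q/3)}{288q^2}, \tag{3.6}$$
*or there is $b\ge\mu^2/32$ such that*
$$\|Px_m(u)-bP\psi(\theta)\|\le2\sum_{k<n}\sum_i\gamma_{k,i}|\langle v_i,P\psi(\theta)\rangle|. \tag{3.7}$$

*Proof* (I) *Construction of $B$.* Put
$$a(t)=\frac{\exp(q-q/t)}{216q^2}\quad(0<t\le1),\qquad a(0)=0,$$
$$Z=\{t\theta+w:\ \theta\in\Theta,\ 0\le t\le1,\ w\in W,\ \|w\|\le\eta t^2/q\}.$$
For $x=t\theta+w\in Z$, define
$$G(x)=t\theta+3w-t^2\psi(\theta),\qquad F(x)=a(t)G(x).$$
We show that $F$ is firmly nonexpansive.

Take $x=y+w$ and $x'=y'+w'$ in $Z$, where $y=t\theta$, $y'=t'\theta'$ and $t\ge t'>0$. The case $t'=0$ follows by continuity. Let $d=\|x-x'\|$. Since $\|y-y'\|^2=(t-t')^2+tt'\|\theta-\theta'\|^2$, both $t-t'$ and $t'\|\theta-\theta'\|$ are at most $d$. Hence $\|t^2\psi(\theta)-t'^2\psi(\theta')\|\le3\eta d$, and
$$\langle Gx-Gx',x-x'\rangle\ge(1-3\eta)d^2,\qquad\|Gx-Gx'\|\le4d.$$
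We also have
$$Fx-Fx'=a(t)(Gx-Gx')+(a(t)-a(t'))Gx',$$
$$0\le a(t)-a(t')\le a(t)\min\Big\{1,\frac{qd}{tt'}\Big\}.$$
The $Y$-component of $Gx'$ is $y'$, and
$$\langle y',y-y'\rangle=\tfrac12\big(t^2-t'^2-\|y-y'\|^2\big)\ge-\tfrac12d^2.$$
The $W$-component of $Gx'$ has norm at most $4\eta t'^2/q$. Therefore
$$\langle Fx-Fx',x-x'\rangle\ge a(t)\big(1-3\eta-\tfrac12-4\eta\big)d^2=\tfrac14a(t)d^2.$$

On the other hand, $\|Gx'\|\le2t'$, so $\|Fx-Fx'\|\le6q\,a(t)d/t$. Since
$$t^{-2}\exp(q-q/t)\le t^{-2}\exp(1-1/t)<3/2,$$
we get $\|Fx-Fx'\|^2\le\frac14a(t)d^2$. Thus $F$ is firmly nonexpansive. Lemma 2.1(ii) provides $B$ with $J_1^B=I-F$ on $Z$, and $0\in B0$ because $F(0)=0$.

(II) *The form of the iterates.* The expression in square brackets in (1.2) is $S_{m,i}x_m$, where
$$S_{m,i}x=x-\lambda_{m,i}\langle v_i,x\rangle v_i.$$
This linear mapping has norm at most one, fixes $Y$, and commutes with $P$. In particular, it preserves $Z$.

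We claim that $x_m=t_m\theta+w_m\in Z$ with $0<t_m\le t_0=\|u\|$. This is true for $m=0$, with $w_0=0$. Assume it for $m$, and put
$$s_m=a(t_m)\sum_i\gamma_{m,i},\qquad\omega_m=1-\xi_m-3s_m=\alpha_m+(1-3a(t_m))\sum_i\gamma_{m,i}\in[0,1].$$
Then (1.2) becomes
$$t_{m+1}=(1-\xi_m-s_m)t_m+\xi_mt_0, \tag{3.8}$$
$$w_{m+1}=\alpha_mw_m+(1-3a(t_m))\sum_i\gamma_{m,i}S_{m,i}w_m+s_mt_m^2\psi(\theta). \tag{3.9}$$
It follows that $(1-s_m)t_m\le t_{m+1}\le t_0$ and
$$\|w_{m+1}\|\le(1-2s_m)\eta t_m^2/q\le\eta t_{m+1}^2/q.$$
This proves the claim.

(III) *A lower bound for $t_m$.* We have $t_0>2\mu$. Also $a\le1/216$ everywhere, and $a(t)\le1/(216n)$ for $t\le2\mu$. Starting from the last index $k\le m$ with $t_k\ge2\mu$, we obtain
$$t_m\ge2\mu\Big(1-\frac1{216}\Big)\Big(1-\frac1{216n}\Big)^n\ge\mu\qquad(m\le n).$$

(IV) *The coefficient $b$.* Define $b_0=0$ and $b_{m+1}=\omega_mb_m+s_mt_m^2$, so that $0\le b_m\le1$. Put $h_m=t_0-t_m\in[0,1]$ and $\nu=\mu^2/4$. By (3.8), $h_{m+1}=(1-\xi_m)h_m+s_mt_m$, and so
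$$b_{m+1}-\nu h_{m+1}=\omega_m(b_m-\nu h_m)+s_m(t_m^2-3\nu h_m-\nu t_m).$$
The last bracket is nonnegative by (III). Hence $b_m\ge\nu h_m$ for $m\le n$.

If $t_m\ge3/4$, then $\rho(x_m)\ge\|Fx_m\|\ge\frac34a(3/4)$, which is (3.6). Otherwise $h_m\ge1/8$, and $b_m\ge\mu^2/32$.

Finally, let $p=P\psi(\theta)$ and $\zeta_m=Pw_m-b_mp$. By (3.9),
$$\zeta_{m+1}=\alpha_m\zeta_m+(1-3a(t_m))\sum_i\gamma_{m,i}\big[S_{m,i}\zeta_m+b_m(S_{m,i}-I)p\big].$$
Thus $\|\zeta_{m+1}\|\le\|\zeta_m\|+2\sum_i\gamma_{m,i}|\langle v_i,p\rangle|$. Since $\zeta_0=0$, this gives (3.7) with $b=b_m$. $\square$

The next theorem gives our principal example.

**Theorem 3.5** *Let $D$ be a closed ball in a closed subspace $H_0\subset H_1$ of infinite codimension. There is a problem (1.1), with $A=I$, $\beta_i=1$, all $B_i$ equal, and each $K_i$ the normal cone of a hyperplane, such that for every schedule and every $\tau>0$,*
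$$\dim_P\{u\in D:\ r_n(u)=O(n^{-\tau})\}\le1/\tau. \tag{3.10}$$
*If $H_0$ is infinite-dimensional and $0<\tau<1/2$, equality holds for some admissible schedule.*

*Proof* (I) *The problem.* After a similarity, we may take $D=D_0$. Put $\Theta=\theta(D_0)$, and write $W=\bigoplus_{l\ge1}W_l$ with every $W_l$ infinite-dimensional. By Lemma 2.2 there are $2^l$-Lipschitz mappings $g_l:\Theta\to W_l$ with
$$\langle g_l(\theta),g_l(\theta')\rangle=\exp(-4^l\|\theta-\theta'\|^2/2).$$
Set
$$c_l=\frac{\eta\,2^{-l}}{2l},\qquad\psi=\sum_{l\ge1}c_lg_l.$$
Since $\sum_l(2l)^{-2}<1$, the mapping $\psi$ is $\eta$-Lipschitz and $\|\psi\|\le\eta$.

Let $(v_i)$ enumerate the vectors $g_l(\theta')$, where $l\ge1$ and $\theta'$ runs through a countable dense subset of $\Theta$. Take the problem of Lemma 3.4 with $q=1$. By density,
$$\rho(x)\ge|\langle g_l(\theta),x\rangle|\qquad(x\in H_1,\ \theta\in\Theta,\ l\ge1). \tag{3.11}$$

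(II) *Among many separated anchors, one receives little weight.* Fix a schedule, numbers $0<\tau'<\tau$, and an integer $C\ge1$. Put
$$D_C=\{u\in D:\ r_n(u)\le Cn^{-\tau}\text{ for all }n\ge1\}.$$
For large $n$, let $\delta=n^{-\tau'}$ and let $l$ be the least integer with $2^l\delta\ge\log n$. Suppose that $\theta(D_C)$ contains $M\ge n\log^3n$ points at mutual distances at least $\delta$.

At most one of these points is at distance less than $\delta/2$ from any given $\theta'$. Hence, for each $i$, the mean of the nonnegative numbers $\langle v_i,g_l(\theta)\rangle$ over the $M$ points is at most $M^{-1}+\exp(-\log^2n/8)$. Consequently one of the points, say $\theta=\theta(u)$ with $u\in D_C$, satisfies
$$2\sum_{k<n}\sum_i\gamma_{k,i}\langle v_i,g_l(\theta)\rangle\le\frac2{\log^3n}+2n\exp(-\log^2n/8)\le\frac{\mu^2}{64}. \tag{3.12}$$
The last inequality holds for large $n$, because $\mu=1/(4+4\log n)$.

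(III) *The dimension bound.* Apply Lemma 3.4 to this anchor, with $P$ the projection onto $W_l$. For each $m\le n$, either (3.6) holds, or (3.7), (3.11) and (3.12) give
$$\rho(x_m(u))\ge c_l\Big(\frac{\mu^2}{32}-\frac{\mu^2}{64}\Big).$$
Since $2^l\le2n^{\tau'}\log n$, we obtain
$$r_n(u)\ge c\,n^{-\tau'}(\log n)^{-4}$$
with $c>0$ independent of $n$ and $u$. For large $n$ this contradicts $u\in D_C$.

Thus, for all large $n$, fewer than $n\log^3n$ balls of radius $n^{-\tau'}$ centered in $\theta(D_C)$ cover that set. Hence $\overline{\dim}_BD_C\le1/\tau'$. Letting $\tau'\uparrow\tau$ and taking the union over $C$ proves (3.10).

(IV) *Equality.* Let $H_0$ be infinite-dimensional and $\tau<1/2$. Choose finite-dimensional self-similar Cantor sets $U_j\subset D$ with $\dim_PU_j=\overline{\dim}_BU_j<1/\tau$ and with these dimensions tending to $1/\tau$. Their union has packing dimension $1/\tau$, and Theorem 3.2(ii) applies to it. $\square$

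**Theorem 3.6** *Let $U$ be a nonempty subset of a closed subspace of infinite codimension in $H_1$. Then (1.3) holds, with the convention $1/\infty=0$.*

*Proof* Theorem 3.2(ii) gives $\tau(U)\ge1/\max\{2,\dim_PU\}$.

If $\dim_PU>1/\tau$, then some bounded part of $U$ also has packing dimension greater than $1/\tau$. Theorem 3.5 therefore excludes this exponent $\tau$.

It remains to exclude $\tau>1/2$. We use a tangential intersection, as in the examples of [21]. Fix $u\in U$ and a unit vector $e$, and translate so that $\langle u,e\rangle=1$. For an integer $p\ge2$, take $B_i=0$ and $Ax=(\langle x,e\rangle,0)\in\mathbb R^2$. Let every $K_i$ be the normal cone of
$$Q=\{(s,h):\ h\ge s_+^p/(4p)\}.$$
For $0\le t\le1$, the projection of $(t,0)$ onto $Q$ is $(s,s^p/(4p))$, where $t-s=s^{2p-1}/(16p)$. In particular, $t/2\le s\le t$.

For every schedule, the numbers $t_m=\langle x_m(u),e\rangle$ therefore satisfy
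$$t_m-\frac{t_m^{2p-1}}{8p}\le t_{m+1}\le1.$$
The left side increases with $t_m\in[0,1]$. Induction and Bernoulli's inequality give $t_m\ge(m+1)^{-1/(2p-2)}$. Hence
$$r_n(u)\ge\frac{(n+1)^{-p/(2p-2)}}{2^{p+2}p}.$$
Now choose $p$ with $p/(2p-2)<\tau$. $\square$

In dimension two, the order of the covering numbers does not determine the order of $\mathcal E_n$. Both sets in the next theorem have $\varepsilon_k\asymp k^{-1/2}$.

**Theorem 3.7** *(i) If $U\subset H_1$ is a disc of diameter one, then $\mathcal E_n(U)\asymp\sqrt{(\log n)/n}$.*

*(ii) Let $S\subset[0,1]$ be the Cantor set obtained by repeatedly removing middle halves, and let $U=\frac12S^4\subset\mathbb R^4\subset H_1$. Then $\mathcal E_n(U)\asymp(\log n)/\sqrt n$.*

*Proof* For the upper bound in (i), use Lemma 2.4(ii) in the proof of Theorem 3.2(i). The upper bound in (ii) is (3.4).

(I) *A criterion for the lower bounds.* Suppose that for large $n$ there is a mapping $\Psi:U\to\mathbb R^M$, with $M\ge2^{13}n$, such that
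$$\operatorname{Lip}\Psi=O(1),\qquad\sup_U\|\Psi\|=O(1/\log n),\qquad\max_U\Psi_j\ge\chi_n\quad(1\le j\le M). \tag{3.13}$$
Translate so that $0\in U$, let $H_0$ be the span of $U$, and place $U$ in $D_0$ by (3.5). Take an orthonormal sequence $(v_i)$ in $W$, and define
$$\psi(\theta(u))=c\sum_{j\le M}\Psi_j(u)v_j.$$
For a small constant $c>0$, Lemma 3.4 applies with $q=\log n$, and then $\mu=1/8$.

Given a schedule, choose $j\le M$ with $\sum_{k<n}\gamma_{k,j}\le2^{-13}$. Choose $u$ maximizing $\Psi_j$, and let $P$ be the projection onto $\mathbb Rv_j$. Alternative (3.7) gives
$$\rho(x_m(u))\ge(2^{-11}-2^{-12})c\chi_n.$$
In the original scale, the solution is within distance $\sqrt5<3$ of all points of $U$. Taking (3.6) into account, we conclude that
$$\mathcal E_n(U)\ge c'\min\{\chi_n,\ n^{-1/3}(\log n)^{-2}\} \tag{3.14}$$
for a constant $c'>0$.

(II) *The disc.* Choose a mesh $h\asymp n^{-1/2}$ for which $U$ contains $M\ge2^{13}n$ points $u_j$ of the lattice $h\mathbb Z^2$. With $L=\log(1/h)$, put
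$$\Psi_j(u)=\frac h{\sqrt L}\Big(\log\frac{\sqrt h}{\max\{h,|u-u_j|\}}\Big)_+.$$
A ball of radius $s\ge h$ contains $O(s^2/h^2)$ lattice points. Summing over dyadic annuli gives, almost everywhere,
$$\sum_j|\nabla\Psi_j(u)|^2\le\frac{h^2}L\sum_{j:\ h\le|u-u_j|\le\sqrt h}|u-u_j|^{-2}=O(1).$$
The same count gives $\|\Psi(u)\|^2=O(hL)$. Also $\Psi_j(u_j)=h\sqrt L/2$. Thus (3.13) holds with $\chi_n\asymp\sqrt{(\log n)/n}$.

(III) *The Cantor set.* At level $l$ the set has $16^l$ cells, each of diameter $4^{-l}$. Distinct cells of that level are at distance at least $4^{-l}$. Let $L$ be the least integer with $M:=16^{2L}\ge2^{13}n$, and index the coordinates by the cells of level $2L$.

For $L<l\le2L$, put $\Psi^l_j(u)=M^{-1/2}$ if the cell $j$ lies in the level-$l$ cell containing $u$, and $\Psi^l_j(u)=0$ otherwise. Then $\Psi^l$ is constant on each level-$l$ cell, and $\|\Psi^l(u)\|=4^{-l}$.

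Put $\Psi=\sum_{L<l\le2L}\Psi^l$. Then $\|\Psi\|\le4^{-L}$. If $u$ and $v$ are first separated at level $l_0$, then
$$\|\Psi(u)-\Psi(v)\|\le2\sum_{l\ge l_0}4^{-l}\le3\|u-v\|.$$
On the cell $j$ we have $\Psi_j=L/\sqrt M$. Thus (3.13) holds with $\chi_n\asymp(\log n)/\sqrt n$.

In both cases (3.14) gives the asserted lower bound. $\square$

## 4 Applications

### 4.1 Application to the split feasibility problem

If $B_i$ and $K_i$ are the normal cones of closed convex sets $C_i$ and $Q_i$, then (1.1) asks for
$$x^*\in\bigcap_iC_i\quad\text{with}\quad Ax^*\in\bigcap_iQ_i. \tag{4.1}$$
The resolvents are now metric projections, so the numbers $\beta_i$ play no role. Let $\mathcal E_n^{\mathrm{SFP}}(U)$ be defined like $\mathcal E_n(U)$, using only problems of this form.

**Theorem 4.1** *Let $U\subset H_1$ be nonempty with $\operatorname{diam}U\le1$. For all $n\ge1$,*
$$\frac{\max\{1,\ \max_{1\le k\le n}\sqrt k\,\varepsilon_k(U)\}}{46\sqrt n}\le\mathcal E_n^{\mathrm{SFP}}(U)\le\mathcal E_n(U)\le\frac{34+16\,\Sigma_n(U)}{\sqrt n}.$$
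*The outer bounds differ by a factor $O(\log(n+1))$. The lower bound holds already when all $C_i$ equal one polytope and the $Q_i$ are half-spaces or the whole space.*

*Proof* The upper bound is (3.4), and the comparison of the bounds follows from the definition of $\Sigma_n$.

Let $k\le n$ and $0<r\le1$, and suppose that $u_1,\dots,u_k\in U$ have mutual distances at least $r$. Such points exist if $r<\varepsilon_k(U)$, and also if $k=r=1$. It suffices to prove the lower bound $r\sqrt{k/n}/46$.

(I) *The polytope.* Translate so that $u_1=0$. Choose orthonormal vectors $e,e_1,\dots,e_k$ orthogonal to all the $u_j$. Put
$$\delta=r/4,\qquad h_j=\sqrt{1+\|u_j\|^2/4},\qquad p_j=\tfrac12u_j+h_je+\delta e_j,$$
$$z=2e,\qquad C=\operatorname{conv}\{z,p_1,\dots,p_k\}.$$
Since $\|u_j\|\le1$, we have $|h_l-h_j|\le\|u_l-u_j\|/4$. For $l\ne j$, expansion gives
$$\langle u_j-p_j,p_l-p_j\rangle=-\tfrac18\|u_l-u_j\|^2+\tfrac12(h_l-h_j)^2+\delta^2\le0.$$
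Also $\langle u_j-p_j,z-p_j\rangle=1-2h_j+\delta^2<0$. Hence $P_C$ maps the whole segment $[u_j,p_j]$ to $p_j$.

(II) *The half-spaces.* Let $H_2=H_1\oplus\mathbb R$, $Ax=(x,0)$ and $\sigma=\sqrt{k/(8n)}$. Take $C_i=C$ for all $i$, $Q_i=H_2$ for $i>k$, and
$$Q_i=\{(x,h):\ \sigma\langle x,e_i\rangle\le\sqrt{1-\sigma^2}\,h\}\qquad(i\le k).$$
The point $z$ is a solution within distance $3$ of all points of $U$. For $i\le k$,
$$\operatorname{dist}(Ax,Q_i)=\sigma\langle x,e_i\rangle_+,\qquad A^*(I-P_{Q_i})Ax=\sigma^2\langle x,e_i\rangle_+e_i.$$

(III) *A slow anchor.* Given a schedule, choose $j\le k$ with $\sum_{m<n}\gamma_{m,j}\le n/k$. Compare $x_m=x_m(u_j)$ with the sequence
$$\tilde x_0=u_j,\qquad\tilde x_{m+1}=\alpha_m\tilde x_m+\xi_mu_j+\sum_i\gamma_{m,i}p_j,$$
which stays in $[u_j,p_j]$.

The mappings $P_C(I-\lambda_{m,i}A^*(I-P_{Q_i})A)$ are nonexpansive [1, Lemma 2.7]. For $i\ne j$ they send $\tilde x_m$ to $p_j$. For $i=j$ the image is within $2\sigma^2\delta$ of $p_j$. Therefore
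$$\|x_m-\tilde x_m\|\le2\sigma^2\delta\,n/k=\delta/4\qquad(m\le n).$$
Since $\operatorname{dist}(\tilde x_m,C)=\|\tilde x_m-p_j\|\ge\delta-\langle\tilde x_m,e_j\rangle$, it follows that
$$\operatorname{dist}(x_m,C)+\langle x_m,e_j\rangle\ge\delta/2.$$
Thus $\rho(x_m)\ge\sigma\delta/4\ge r\sqrt{k/n}/46$ for all $m\le n$. $\square$

Summing the series $\Sigma_n$ gives the following.

**Corollary 4.2** *Let $\operatorname{diam}U\le1$.*

*(i) If $\varepsilon_k(U)\asymp k^{-1/s}$ with $s>0$ and $s\ne2$, then $\mathcal E_n^{\mathrm{SFP}}(U)\asymp\mathcal E_n(U)\asymp n^{-1/\max\{2,s\}}$.*

*(ii) If $\varepsilon_k(U)\asymp(\log k)^{-p}$ with $p>0$, then $\mathcal E_n^{\mathrm{SFP}}(U)\asymp\mathcal E_n(U)\asymp(\log n)^{-p}$.*

Part (i) applies to balls of finite dimension $d\ne2$. Part (ii) applies with $p=1$ to the ellipsoid with semiaxes $1/(2j)$, because the logarithm of its covering number at radius $r$ has order $1/r$ [22].

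### 4.2 Application to the split optimization problem

Let $B_i=\partial h_i$ and $K_i=\partial g_i$, where $h_i,g_i$ are proper, convex and lower semicontinuous. Then (1.1) asks for a common minimizer $x^*$ of the $h_i$ such that $Ax^*$ minimizes every $g_i$. This class contains (4.1), so Theorem 4.1 and Corollary 4.2 apply to it as well.

Quadratic objectives, however, can allow much faster rates.

**Theorem 4.3** *Suppose that all the resolvents are affine, as is the case for continuous convex quadratic functions $h_i,g_i$. Let $U=\{Dv:\|v\|\le1\}$, where $D$ is a compact operator on $H_1$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Then there is an admissible schedule such that, for $z\in\Omega$ and $n\ge1$,*
$$\min_{n\le m<2n}\ \sup_{u\in U}\rho(x_m(u))\le\frac8{\sqrt n}\Big(\|z\|+\Big(\sum_{j\le n}\sigma_j^2\Big)^{1/2}\Big).$$

*Proof* Apply Lemma 3.1 with all $U_j=U$. As $U$ is compact, there are unit vectors $y_m$ with $\max_U\langle y_m,V_{m,1}\rangle=\max_U\|V_{m,1}\|$.

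The mapping $\Phi=(\langle y_m,V_{m,1}\rangle)_{n\le m<2n}$ is affine and $1$-Lipschitz, and it vanishes at $z$. Thus $\Phi(u)=L(u-z)$ for a linear mapping $L:H_1\to\mathbb R^n$ with $\|L\|\le1$. The operator $LD$ has rank at most $n$, and its $j$th singular value is at most $\sigma_j$. In terms of the Hilbert–Schmidt norm,
$$\Big(\sum_m\max_U|\Phi_m|^2\Big)^{1/2}\le\|z\|+\|LD\|_{\mathrm{HS}}\le\|z\|+\Big(\sum_{j\le n}\sigma_j^2\Big)^{1/2}.$$
The conclusion follows from (3.1). $\square$

**Remark 4.4** On the ellipsoid with semiaxes $1/(2j)$, every quadratic problem thus admits the uniform best-iterate rate $O(n^{-1/2})$. On the same set, the minimax rate for problems with one polytope and a family of half-spaces has order $1/\log n$.
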